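\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\bd{C}}
\newcommand{\bG}{\bd{G}}
\newcommand{\bH}{\bd{H}}
\newcommand{\bI}{\bd{I}}
\newcommand{\bJ}{\bd{J}}
\newcommand{\bL}{\bd{L}}
\newcommand{\bQ}{\bd{Q}}
\newcommand{\bS}{\bd{S}}
\newcommand{\bT}{\bd{T}}
\newcommand{\bu}{\bd{u}}
\newcommand{\bw}{\bd{w}}
\newcommand{\bx}{\bd{x}}
\newcommand{\by}{\bd{y}}
\newcommand{\bpsi}{\bd{\psi}}
\newcommand{\bphi}{\bd{\phi}}
\newcommand{\bPhi}{\bd{\Phi}}
\newcommand{\bPi}{\bd{\Pi}}
\newcommand{\bet}{\bd{\eta}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
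\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Multitask Diffusion LMS with Communication Delays: The Price of Delay-Independent Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua, Nassif, Richard, Wang and Sayed showed that single-task diffusion LMS is mean-stable and unbiased under a step-size condition that does not involve the communication delays. How far does this property extend when the tasks of $N$ nodes lie in a known subspace of dimension $P$? We study their recursion with arbitrary real scalar weights, a common step-size, and independent white data with the same statistics at all nodes. The price of delay-independent stability is the factor by which the best small-step-size mean-square deviation (MSD) must then exceed the centralized one. It equals one only if the problem splits into rescaled single-task problems. On the complete graph, it is always $O(\min\{\ln(eN/P),P\ln\ln N\})$. Lower bounds, valid on every graph, show that this is tight for the worst subspace when $P\geq\ln N$, where the order is $\ln(eN/P)$, and for each fixed $P\geq4$, where the order is $\ln\ln N$. In all other cases it is tight within a factor $O(\ln\ln N)$. With symmetric weights, almost the whole cooperation gain can be lost.
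\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies allow a network to learn from streaming data through exchanges between neighbors~\cite{cattivelli,sayed}. In multitask networks, the nodes seek different but related parameter vectors~\cite{survey}. A standard model places these vectors in a known low-dimensional subspace, as happens with smooth fields and bandlimited graph signals~\cite{barbarossa,part1,part2,wadehra}. With instantaneous links and suitable combination weights, which are signed in general, diffusion attains the centralized MSD for this model to first order in the step-size~\cite{part2}.

Motivated by underwater acoustic networks, Hua \emph{et al.}~\cite{hua} studied diffusion LMS with delayed links. Their Theorem~1 states that the estimates converge in the mean to the true vector under the usual step-size condition, whatever the constant delays are. A designer therefore needs no information on the delays, and can keep the weights that are optimal without them. The theorem is for a single task, and its authors point to multitask strategies as one way of avoiding bias when the tasks differ. Related delay results concern the estimation of a common state~\cite{doost} or agreement on a common trajectory~\cite{barkai}. The asynchronous multitask analysis of~\cite{async} deals with random failures of nodes and links.

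It is classical that convergence of a linear iteration under all delays amounts to a form of diagonal dominance. Chazan and Miranker~\cite{chazan} proved this for time-varying delays, and Hofbauer and So~\cite{hofbauer} for constant off-diagonal delays in continuous time. These criteria test a given matrix. They do not say how much accuracy is lost when one optimizes over all matrices that pass the test, and we know of no earlier bound on that loss. This paper bounds it for the recursion of~\cite{hua} with scalar weights, a common step-size and homogeneous white data. We show that the theorem of~\cite{hua} extends without loss only to disjoint rescaled single-task problems. On the complete graph, the loss for the worst $P$-dimensional subspace has order $\ln(eN/P)$ if $P\geq\ln N$, and order $\ln\ln N$ if $P\geq4$ is fixed. The lower bounds apply to the MSD obtained when the delays happen to be zero, so the loss comes entirely from the guarantee.

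Section~\ref{sec:2} presents the model. Section~\ref{sec:3} states the results, Section~\ref{sec:4} illustrates them, and Section~\ref{sec:5} lists what remains open. The proofs are in the appendices.

\medskip
\noindent\emph{Notations:} Vectors and matrices are in boldface, and $\One$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The symbols $|\cdot|$ and $\leq$ act entrywise, while $\preceq$ is the semidefinite order. The letters $c$ and $K$, without subscripts, are positive absolute constants that may change from line to line.

\section{Data model and diffusion strategies}\label{sec:2}

At time $i$, node $k\in\{1,\dots,N\}$ observes a regressor $\bx_{k,i}\in\R^M$ and the scalar
\begin{equation}
d_{k,i}=\bx_{k,i}^\top\bw_k^*+v_{k,i},\qquad \bw_k^*=\bd{\Theta}\bphi_k .
\end{equation}
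The matrix $\bd{\Theta}\in\R^{M\times P}$ is unknown. The features $\bphi_k\in\R^P$ are known and form the rows of a matrix $\bPhi\in\R^{N\times P}$ of rank $P$. Let $\bPi$ be the orthogonal projector onto the range of $\bPhi$. The single-task model of~\cite{hua} is the case $\bPhi=\One$.

The nodes run the adapt-then-combine recursion with delays of~\cite{hua}:
\begin{subequations}\label{eq:alg}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}+\mu\,\bx_{k,i}(d_{k,i}-\bx_{k,i}^\top\bw_{k,i-1}),\\
\bw_{k,i}&=\sum_{\ell=1}^N c_{k\ell}\,\bpsi_{\ell,i-\tau_{\ell k}} .
\end{align}
\end{subequations}
The delays $\tau_{\ell k}\geq0$ are constant integers, with $\tau_{kk}=0$ and maximum $\Gamma$. The initial condition consists of deterministic vectors $\bpsi_{k,i}$ for $-\Gamma\leq i\leq0$. The matrix $\bC=[c_{k\ell}]$ plays the role of $\bd{A}^\top$ in~\cite{hua}. We allow it to be any real matrix, which may depend on $\bPhi$ and $\mu$ but not on the delays. Since no sparsity is imposed, our lower bounds hold on every graph, and our constructions are for the complete graph.

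\begin{definition}
The matrix $\bC$ is \emph{robust} at step-size $\mu$ if $\expec\bw_{k,i}\to\bw_k^*$ for all $k$, for every $\bd{\Theta}$, every initial condition and every choice of delays.
\end{definition}

This is the conclusion of~\cite[Theorem~1]{hua}. We ask what it costs in steady-state accuracy.

\section{Performance analysis}\label{sec:3}

The following assumption is in force unless stated otherwise.

\begin{assumption}[Homogeneous white data]\label{asp}
The regressors are i.i.d.\ over nodes and time, with zero mean, covariance $\sigma_x^2\bI_M$ and $\beta\triangleq\expec\|\bx_{k,i}\|^4<\infty$. The noises are i.i.d., independent of the regressors, with zero mean and variance $\sigma_v^2>0$. The step-size satisfies $0<\mu\sigma_x^2\leq1/2$.
\end{assumption}

We set $r\triangleq1-\mu\sigma_x^2$ and $\nu\triangleq1/r-1\in(0,1]$. The network MSD, and the first-order centralized MSD given by~\cite[Theorem~2]{part2}, are
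\begin{equation}
\zeta\triangleq\limsup_{i\to\infty}\frac1N\sum_{k=1}^N\expec\|\bw_k^*-\bw_{k,i}\|^2,\qquad
\zeta_{\rm c}\triangleq\frac{\mu M\sigma_v^2}{2}\cdot\frac PN .
\end{equation}
We define the \emph{price of delay-independent stability} as
\begin{equation}\label{eq:price}
\kappa(\bPhi)\triangleq\inf_{\{\bC_\mu\}}\ \sup_{\{\tau_{\ell k}\}}\ \limsup_{\mu\to0}\ \frac{\zeta}{\zeta_{\rm c}},
\end{equation}
where the recursion starts from zero and the infimum is over families such that $\bC_\mu$ is robust at step-size $\mu$ for all small $\mu$. Restricting the infimum to symmetric matrices defines $\kappa_{\rm sym}(\bPhi)$. Non-cooperative LMS, $\bC=\bI$, has ratio $N/P$.

\subsection{Error Recursion}

Suppose that $\bC\bPhi=\bPhi$. The errors $\widetilde{\bw}_{k,i}=\bw_k^*-\bw_{k,i}$ and $\widetilde{\bpsi}_{k,i}=\bw_k^*-\bpsi_{k,i}$ then satisfy
\begin{equation}\label{eq:err}
\widetilde{\bpsi}_{k,i}=r\widetilde{\bw}_{k,i-1}+\bd{n}_{k,i},\qquad
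\widetilde{\bw}_{k,i}=\sum_\ell c_{k\ell}\widetilde{\bpsi}_{\ell,i-\tau_{\ell k}},
\end{equation}
where $\bd{n}_{k,i}=\mu(\sigma_x^2\bI-\bx_{k,i}\bx_{k,i}^\top)\widetilde{\bw}_{k,i-1}-\mu\bx_{k,i}v_{k,i}$. Given the past, the vectors $\bd{n}_{k,i}$ have zero mean and are independent across nodes. They are therefore uncorrelated over both nodes and time. In each of the $M$ coordinates, the transfer matrix from $\bd{n}$ to $\widetilde{\bw}$ is
\begin{equation}\label{eq:H}
\bH(z)=\sum_{t\geq0}\bH_tz^{-t}=z\big(z\bI-r\bC(z)\big)^{-1}\bC(z),\qquad [\bC(z)]_{k\ell}\triangleq c_{k\ell}z^{-\tau_{\ell k}} .
\end{equation}

\subsection{Mean-error Behavior}

Let $\bar{\bC}$ have diagonal entries $c_{kk}$ and off-diagonal entries $|c_{k\ell}|$. The next lemma adapts the criteria of~\cite{chazan,hofbauer} to recursion~\eqref{eq:alg}.

\begin{lemma}\label{lem:mean}
(i) If $\bC$ is robust, then $\bC\bPhi=\bPhi$, $\rho(\bC)<1+\nu$ and $\rho(\bar{\bC})\leq1+\nu$.

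(ii) If $\bC\bPhi=\bPhi$ and $\rho(|\bC|)\leq1$, then $\bC$ is robust. This remains true for node-dependent covariances $\bd{R}_k\succ0$ and step-sizes $0<\mu_k<2/\lambda_{\max}(\bd{R}_k)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apd:mean}.
\end{IEEEproof}

The robust matrices that we construct all satisfy (ii). They therefore have the full step-size range of~\cite[Theorem~1]{hua}.

\subsection{Variance Relation}

Define the noise gain $D_\tau\triangleq(1-r^2)\sum_t\|\bH_t\|_F^2$, and let $D$ be its value for zero delays. Since $\bC^n\bPi=\bPi$, we have
\begin{equation}\label{eq:D}
D=(1-r^2)\sum_{t\geq0}r^{2t}\|\bC^{t+1}\|_F^2
=P+(1-r^2)\sum_{t\geq0}r^{2t}\|\bC^{t+1}-\bPi\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:var}
(i) If $\bC$ is robust and the delays are zero, then $\zeta/\zeta_{\rm c}\geq D/P\geq1$.

(ii) Let $\bC^2=\bC$, $\bC\bPhi=\bPhi$ and $\bC_\mu=(1-\sqrt\nu)\bI+\sqrt\nu\,\bC$. For each fixed choice of delays, the recursion with weights $\bC_\mu$ is mean-stable for small $\mu$, and $\zeta/\zeta_{\rm c}\to\|\bC\|_F^2/P$ as $\mu\to0$. If moreover $\rho(|\bC|)\leq1$, then $\kappa(\bPhi)\leq\|\bC\|_F^2/P$.
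\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apd:var}.
\end{IEEEproof}

The lower bounds use the response of the network over about $1/(\nu\omega)$ iterations, for several values of $\omega$. Put $\bL=(\bI-\bC)/\nu$, $\bar{\bL}=(\bI-\bar{\bC})/\nu$, and
\begin{equation}
\bG_\omega\triangleq\omega(\omega\bI+\bL)^{-1},\qquad \bar{\bG}_\omega\triangleq\omega(\omega\bI+\bar{\bL})^{-1}.
\end{equation}

\begin{lemma}\label{lem:res}
Let $\bC$ be robust. There is a vector $\bet$ with positive entries such that, for every $\omega\geq4$,
\begin{equation}\label{eq:dom}
\bG_\omega\bPhi=\bPhi,\qquad|\bG_\omega|\leq\bar{\bG}_\omega,\qquad\bar{\bG}_\omega\bet\leq(1+4/\omega)\bet\leq2\bet .
\end{equation}
With $s=1/(1+\nu\omega)$, we can write $\bG_\omega=(1-s)\bI+s\bT_\omega$, where $\bT_\omega\bPhi=\bPhi$ and
\begin{equation}\label{eq:T}
\|\bT_\omega-\bPi\|_F^2\leq\frac\omega3(D-P),\qquad\|\bT_\omega\|_F^2\leq\frac\omega3D .
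\end{equation}
If $\nu\leq1/N$ and $4\leq\omega\leq N$, then also $\|\bG_\omega\|_F^2\leq3\omega D$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apd:res}.
\end{IEEEproof}

\subsection{Network Steady-state MSD}

We first identify the models for which delay-independent stability is free.

\begin{theorem}[Lossless models]\label{th:free}
We have $\kappa(\bPhi)=1$ if, and only if, the nodes can be ordered so that $\bPi$ is block diagonal with blocks of rank at most one.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:free}.
\end{IEEEproof}

In such a model, the nodes form unrelated clusters, and the tasks in each cluster are known multiples of one vector. For general subspaces, the weight design of~\cite{part2} searches over symmetric matrices. Under the robustness requirement, this restriction can be very expensive.

\begin{theorem}[Symmetric weights]\label{th:sym}
Suppose that the features are nonzero and that $|\bphi_k^\top\bphi_\ell|\leq\gamma\|\bphi_k\|\|\bphi_\ell\|$ for $k\neq\ell$, with $0\leq\gamma<1$. Then
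\begin{equation}
\kappa_{\rm sym}(\bPhi)\geq\chi(1-\gamma)\frac NP,\qquad\chi\triangleq\frac{\min_k\|\bphi_k\|^2}{\max_k\|\bphi_k\|^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:sym}.
\end{IEEEproof}

Asymmetric weights can do much better. We arrange the nodes in a cascade of groups, each of which receives messages only from itself and from earlier groups.

\begin{theorem}[Achievable price]\label{th:up}
For every $\bPhi$, we have $\kappa(\bPhi)\leq19+11\log_2(N/P)$. If $N\geq16$, we also have $\kappa(\bPhi)\leq KP\ln\ln N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:up}.
\end{IEEEproof}

The next two theorems show that both growth rates occur. They are not asymptotic in $\mu$, and they cover all robust matrices, whether or not they have a cascade structure.

\begin{theorem}[Logarithmic lower bound]\label{th:log}
Consider the MSD at zero delays, for any step-size allowed by Assumption~\ref{asp}.

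(i) If the features have unit norm and $|\bphi_k^\top\bphi_\ell|\leq\gamma$ for $k\neq\ell$, with $0<\gamma<1/10$, then every robust $\bC$ satisfies
\begin{equation}
\frac{\zeta}{\zeta_{\rm c}}\geq\frac{3(1-10\gamma)^2}{4P\gamma^2}\ln(1+N\gamma^2).
\end{equation}

(ii) For all $1\leq P\leq N$, there is a $\bPhi$, independent of $\mu$, for which every robust $\bC$ satisfies
\begin{equation}
\zeta/\zeta_{\rm c}\geq c\min\{\ln(eN/P),\,P\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:log}.
\end{IEEEproof}

The reason is that $\bet$ orders the nodes, and each node can give only a bounded total weight to its successors. If the features are nearly orthogonal, the $k$-th node must then rely on the first $k$ data streams. In fixed dimension this argument fails, because many features are nearly parallel and local averaging is useful. The price is nevertheless unbounded.

\begin{theorem}[Doubly logarithmic lower bound]\label{th:loglog}
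Let $N\geq16$ and $m=\lceil N^{1/3}\rceil$. Place the nodes at distinct points $\bd{p}_k$ of the grid $\{1/m,2/m,\dots,1\}^3$. Suppose that the range of $\bPhi$ contains all affine functions of $\bd{p}_k$, and that $\mu\sigma_x^2\leq1/(2N)$. Then, at zero delays, every robust $\bC$ satisfies
\begin{equation}
\zeta/\zeta_{\rm c}\geq\frac cP\ln\ln N .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:loglog}.
\end{IEEEproof}

Theorems~\ref{th:up}--\ref{th:loglog} immediately give the following summary.

\begin{corollary}
Let $N\geq16$, and let $\kappa^*(N,P)$ be the supremum of $\kappa(\bPhi)$ over all $N\times P$ matrices of rank $P$. Then
\begin{equation}
c\min\{\ln(eN/P),\,P\}\leq\kappa^*(N,P)\leq K\min\{\ln(eN/P),\,P\ln\ln N\}.
\end{equation}
In particular, $\kappa^*(N,P)=\Theta(\ln(eN/P))$ uniformly for $\ln N\leq P\leq N$. For each fixed $P\geq4$, we have $\kappa^*(N,P)=\Theta(\ln\ln N)$, with constants depending on $P$.
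\end{corollary}

\section{Examples}\label{sec:4}

\emph{Mutually unbiased bases.} If $P$ is a power of $4$, then $\R^P$ contains $P/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm P^{-1/2}$~\cite{calderbank}. Take $P\geq256$ and use these $N=P(P/2+1)$ vectors as features. Then
\begin{equation}
\frac34\Big(1-\frac{10}{\sqrt P}\Big)^2\ln\frac NP\leq\kappa\leq19+11\log_2\frac NP,\qquad
\kappa_{\rm sym}\geq\Big(1-\frac1{\sqrt P}\Big)\frac NP .
\end{equation}
Centralized processing divides the non-cooperative MSD by $N/P$. Robust symmetric weights reduce it by a fraction of at most $P^{-1/2}$. The best robust weights recover the centralized gain up to a logarithm.

\emph{An affine field in a volume.} Let sensors on the grid of Theorem~\ref{th:loglog} monitor a quantity with an unknown offset and an unknown constant spatial gradient. Then $\bphi_k^\top=[1,\bd{p}_k^\top]$, $P=4$ and $\chi\geq1/4$. By Lagrange's identity, the squared sine of the angle between two features is at least $\|\bd{p}_k-\bd{p}_\ell\|^2/16$. We may thus take $1-\gamma=1/(32m^2)$ and obtain
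\begin{equation}
\kappa=\Theta(\ln\ln N),\qquad\kappa_{\rm sym}\geq cN^{1/3}.
\end{equation}
Our constant in Theorem~\ref{th:loglog} is very small, so the first statement describes the order of growth only.

\emph{A known bound on the delays.} Apply Lemma~\ref{lem:var}(ii) with $\bC=\bPi$. Finitely many choices of delays are bounded by a given $\Gamma$. The resulting weights are stable for all of them once $\mu$ is below a threshold that depends on $\Gamma$, and $\zeta/\zeta_{\rm c}\to1$. The losses above are therefore due precisely to the property established in~\cite{hua}, namely that the step-size condition does not depend on the delays.

\section{Conclusion}\label{sec:5}

For diffusion LMS with scalar weights, a common step-size and homogeneous white data, delay-independent stability is free only for disjoint rescaled single-task problems. We determined the order of its worst-case price for $P\geq\ln N$ and for fixed $P\geq4$. For $P\in\{2,3\}$, and for $P$ growing more slowly than $\ln N$, a gap of at most order $\ln\ln N$ remains. The lower bounds do not cover matrix-valued weights, auxiliary states or longer messages, and we have not studied what is achievable on sparse graphs.

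\appendices

\section{Proof of Lemma~\ref{lem:mean}}\label{apd:mean}

(i) With zero delays, $\expec\bw_{k,i}=\sum_\ell c_{k\ell}\big(r\expec\bw_{\ell,i-1}+(1-r)\bw_\ell^*\big)$. Taking the limit for every $\bd{\Theta}$ gives $\bC\bPhi=\bPhi$. Convergence from every initial condition then gives $\rho(r\bC)<1$.

Let $\bC_-$ hold the magnitudes of the negative off-diagonal entries of $\bC$, and let $\bC_+=\bC+\bC_-$, so that $\bar{\bC}=\bC_++\bC_-$. Give delay $\tau$ to the links with negative weight and delay zero to the others. Each coordinate of $\expec\widetilde{\bpsi}$ then obeys $\by_{i+1}=r\bC_+\by_i-r\bC_-\by_{i-\tau}$. Put
\[
p(z,\xi)=\det\big(z\bI-r\bC_+-r\xi\bC_-\big).
\]
A root of $p(z,-z^{-\tau})$ with $|z|>1$ yields an unbounded solution.

Suppose that $\rho(r\bar{\bC})>1$. The continuous function $\xi\mapsto\rho(r\bC_++r\xi\bC_-)$ is below one at $\xi=-1$ and above one at $\xi=1$. The set $0<|\xi|<1$ is connected and has both points in its closure. Hence $p(z_0,\xi_0)=0$ for some $|z_0|=1$ and $0<|\xi_0|<1$. Since $p(z_0,-1)\neq0$, the entire function $x\mapsto p(z_0,-e^{-x})$ is not identically zero, and it has a zero with positive real part.

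Let $\tau\to\infty$ along integers such that $z_0^\tau\to1$, and substitute $z=z_0e^{x/\tau}$. Then $p(z,-z^{-\tau})\to p(z_0,-e^{-x})$ locally uniformly in $x$. By Hurwitz's theorem, for large $\tau$ there is a root with $\operatorname{Re}x>0$, that is, with $|z|>1$. This contradicts robustness.

(ii) Let $b=\max_k\|\bI-\mu_k\bd{R}_k\|<1$ and choose $t>1$ with $bt<1$. The vector $\bu=(t\bI-|\bC|)^{-1}\One$ is positive and satisfies $|\bC|\bu\leq t\bu$. We have
\[
\expec\widetilde{\bpsi}_{k,i+1}=(\bI-\mu_k\bd{R}_k)\sum_\ell c_{k\ell}\,\expec\widetilde{\bpsi}_{\ell,i-\tau_{\ell k}} .
\]
Thus $\max_k\|\expec\widetilde{\bpsi}_{k,i+1}\|/u_k$ is at most $bt$ times its largest value over the preceding $\Gamma+1$ instants, and it tends to zero.

\section{Proof of Lemma~\ref{lem:var}}\label{apd:var}

Suppose that~\eqref{eq:err} is mean-stable. Let $h=\sum_t\|\bH_t\|_F^2$ and $V_i=\sum_k\expec\|\widetilde{\bw}_{k,i}\|^2$. Since the noise terms are uncorrelated,
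\[
V_i=o(1)+\sum_{t=0}^{i-1}\sum_{k,\ell}[\bH_t]_{k\ell}^2\,\expec\|\bd{n}_{\ell,i-t}\|^2,\qquad
0\leq\expec\|\bd{n}_{\ell,i}\|^2-\mu^2M\sigma_x^2\sigma_v^2\leq\mu^2\beta V_{i-1}.
\]
It follows that $N\zeta\geq\mu^2M\sigma_x^2\sigma_v^2h$. If $\mu^2\beta h<1$, then $V_i$ is bounded and $N\zeta\leq\mu^2h(M\sigma_x^2\sigma_v^2+\beta N\zeta)$. Using $1-r^2=\mu\sigma_x^2(1+r)$, we get
\begin{equation}\label{eq:sandwich}
\frac2{1+r}\frac{D_\tau}P\leq\frac\zeta{\zeta_{\rm c}}\leq\frac2{1+r}\frac{D_\tau}P\cdot\frac1{1-\mu^2\beta h},
\end{equation}
where only the upper bound needs $\mu^2\beta h<1$. Together with~\eqref{eq:D}, this proves (i).

For (ii), let $\alpha=\sqrt\nu$ and $\bd{\Delta}(z)=\bC(z)-\bC$, so that $\bC_\mu(z)=\bC_\mu+\alpha\bd{\Delta}(z)$. Idempotence gives
\[
\bC_\mu^n=\bC+(1-\alpha)^n(\bI-\bC),\qquad
\bd{X}(z)\triangleq(z\bI-r\bC_\mu)^{-1}=\frac{\bC}{z-r}+\frac{\bI-\bC}{z-r(1-\alpha)} .
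\]
By the first identity, the zero-delay noise gain of $\bC_\mu$ satisfies $\sqrt D=\|\bC\|_F+O(\sqrt{\nu/\alpha})$.

For $|z|\geq1$ and $0\leq a<1$, we have $|z^{-\tau}-1|\leq\tau|z-1|\leq2\tau|z-a|$. So $\bd{X}(z)\bd{\Delta}(z)$ is bounded on $|z|\geq1$, uniformly in $\mu$. For small $\mu$, the matrix $z\bI-r\bC_\mu(z)=\bd{X}^{-1}(\bI-r\alpha\bd{X}\bd{\Delta})$ is therefore invertible there, which gives mean stability. Moreover,
\[
\bH(z)=(\bI-r\alpha\bd{X}\bd{\Delta})^{-1}\big(z\bd{X}\bC_\mu+z\alpha\bd{X}\bd{\Delta}\big),
\]
and $z\bd{X}\bC_\mu$ is the zero-delay transfer matrix. Parseval's identity gives $\sqrt{D_\tau}=(1+O(\alpha))\sqrt D+O(\alpha)\to\|\bC\|_F$. Hence $\mu^2h=O(\mu)$, and~\eqref{eq:sandwich} yields the stated limit. Finally, $\rho(|\bC|)\leq1$ implies $\rho(|\bC_\mu|)\leq1$, so that $\bC_\mu$ is robust by Lemma~\ref{lem:mean}(ii).

\section{Proof of Lemma~\ref{lem:res}}\label{apd:res}

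By Lemma~\ref{lem:mean}(i), $\bL\bPhi=\bd{0}$ and the eigenvalues of $\bL$ and $\bar{\bL}$ have real part at least $-1$. For $\omega>1$, we thus have $\bG_\omega\bPhi=\bPhi$ and $\bG_\omega=\omega\int_0^\infty e^{-\omega t}e^{-t\bL}dt$, with the same formula for $\bar{\bG}_\omega$. For large $n$, $|\bI-t\bL/n|=\bI-t\bar{\bL}/n$. Taking $n$-th powers gives $|e^{-t\bL}|\leq e^{-t\bar{\bL}}$, and so $|\bG_\omega|\leq\bar{\bG}_\omega$.

The matrix $(2\bI+\bar{\bL})^{-1}$ is nonnegative and invertible, so $\bet=(2\bI+\bar{\bL})^{-1}\One$ is positive. It satisfies $(\omega\bI+\bar{\bL})\bet\geq(\omega-2)\bet$. Multiplying by $\bar{\bG}_\omega$ gives $\bar{\bG}_\omega\bet\leq\frac\omega{\omega-2}\bet\leq(1+4/\omega)\bet$ for $\omega\geq4$.

Next, $\bG_\omega=(1-s)(\bI-s\bC)^{-1}$ with $s<r$, so $\bT_\omega=(1-s)\sum_{t\geq0}s^t\bC^{t+1}$. The Cauchy--Schwarz inequality and~\eqref{eq:D} give
\[
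\|\bT_\omega-\bPi\|_F^2\leq\frac{(1-s)^2(D-P)}{(1-s^2/r^2)(1-r^2)}
=\frac{\omega^2(1+\nu)^2(D-P)}{(\omega-1)(2+\nu)(2+\nu+\nu\omega)}
\leq\frac{\omega^2(D-P)}{4(\omega-1)} .
\]
This proves the first bound in~\eqref{eq:T}. The second follows from $\|\bT_\omega\|_F^2=P+\|\bT_\omega-\bPi\|_F^2$. If $\nu\leq1/N$ and $\omega\leq N$, then $\|(1-s)\bI\|_F\leq\nu\omega\sqrt N\leq\sqrt\omega$. As $D\geq1$, we get $\|\bG_\omega\|_F\leq\sqrt\omega+\sqrt{\omega D/3}\leq\sqrt{3\omega D}$.

\section{Proof of Theorem~\ref{th:free}}\label{apd:free}

If $\bPi$ has the stated form, each nonzero block is $\bu\bu^\top$ with $\|\bu\|=1$. Then $\rho(|\bPi|)=1$, and Lemma~\ref{lem:var} gives $\kappa=1$.

Conversely, let $\kappa=1$. By Lemma~\ref{lem:var}(i), there is a sequence of step-sizes and robust matrices along which $\mu\to0$ and $D\to P$. For fixed $\omega$, we have $s\to1$, and~\eqref{eq:T} gives $\bG_\omega\to\bPi$. By~\eqref{eq:dom}, $\rho(|\bG_\omega|)\leq1+4/\omega$. Since $\omega$ is arbitrary, $\rho(|\bPi|)\leq1$.

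Split the symmetric matrix $\bPi$ into irreducible diagonal blocks, and let $\bu\neq\bd{0}$ lie in the range of a block $\bPi'$. Then
\[
\|\bu\|^2=\bu^\top\bPi'\bu\leq|\bu|^\top|\bPi'|\,|\bu|\leq\|\bu\|^2 .
\]
So $|\bu|$ is a Perron vector of the irreducible matrix $|\bPi'|$ and has no zero entry. Any subspace of dimension two contains a nonzero vector with a zero entry. Hence $\bPi'$ has rank at most one.

\section{Proof of Theorem~\ref{th:sym}}\label{apd:sym}

Let $\bC$ be symmetric and robust. Put $u_k=\|\bphi_k\|$, and scale $\bPhi$ so that $\sum_ku_k^2=1$. Define $a=\sum_k(1-c_{kk})u_k^2$ and $b=\sum_{k\neq\ell}|c_{k\ell}|u_ku_\ell$. Multiplying $(1-c_{kk})\bphi_k=\sum_{\ell\neq k}c_{k\ell}\bphi_\ell$ by $\bphi_k^\top$ and summing over $k$ gives $a\leq\gamma b$. Lemma~\ref{lem:mean}(i) gives $1-a+b=\bu^\top\bar{\bC}\bu\leq1+\nu$. Therefore $a\leq\gamma\nu/(1-\gamma)$.

By~\eqref{eq:D}, $D=\tr f(\bC)$ with $f(\lambda)=(1-r^2)\lambda^2/(1-r^2\lambda^2)$. This function is nonnegative and convex on $(-1/r,1/r)$, and increasing on $[0,1/r)$. Since $u_k^2\leq1/(\chi N)$, the spectral theorem and Jensen's inequality give, for small $\nu$,
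\[
D\geq\chi N\sum_ku_k^2[f(\bC)]_{kk}\geq\chi Nf(1-a)\geq\chi Nf\Big(1-\frac{\gamma\nu}{1-\gamma}\Big).
\]
The right-hand side tends to $\chi N(1-\gamma)$ as $\mu\to0$. Lemma~\ref{lem:var}(i) completes the proof.

\section{Proof of Theorem~\ref{th:up}}\label{apd:up}

By Lemma~\ref{lem:var}(ii), it suffices to construct an idempotent $\bC$ with $\bC\bPhi=\bPhi$, $\rho(|\bC|)\leq1$ and small $\|\bC\|_F^2$. Only the range of $\bPhi$ matters, so we assume $\bPhi^\top\bPhi=\bI_P$. If $N<2P$, we take $\bC=\bI$. Assume now that $N\geq2P$.

\emph{Step 1: Cascades.} Partition the nodes into ordered groups. Let $\bS_j$ be the matrix that selects the rows of group $j$, and let $\bPhi_j=\bS_j\bPhi$. Assign to group $j$ an idempotent matrix $\bQ_j$ with $\rho(|\bQ_j|)\leq1$, and let $\bPi_j$ be the orthogonal projector onto its row space. Define the information matrices
\[
\bJ_j=\sum_{t\leq j}\bPhi_t^\top\bPi_t\bPhi_t\preceq\bI_P .
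\]
Suppose that $\bQ_1=\bI$ and $\bJ_1\succ0$. Put $\bd{E}_0=\bd{0}$ and $\bd{E}_j=\bJ_j^{-1}\sum_{t\leq j}\bPhi_t^\top\bPi_t\bS_t$, so that $\bd{E}_j\bPhi=\bI_P$ and $\bd{E}_j\bd{E}_j^\top=\bJ_j^{-1}$ for $j\geq1$. Define $\bC$ by
\begin{equation}
\bS_j\bC=\bQ_j\bS_j+(\bI-\bQ_j)\bPhi_j\bd{E}_{j-1}.
\end{equation}
Then $\bC\bPhi=\bPhi$. The matrix $\bC$ is block triangular with diagonal blocks $\bQ_j$, so $\rho(|\bC|)\leq1$. From $\bQ_j(\bI-\bQ_j)=\bPi_j(\bI-\bQ_j)=\bd{0}$, we get $\bQ_j\bS_j\bC=\bQ_j\bS_j$ and $\bPi_j\bS_j\bC=\bPi_j\bS_j$. Hence $\bd{E}_j\bC=\bd{E}_j$ and $\bC^2=\bC$. The contribution of group $j\geq2$ to $\|\bC\|_F^2$, which we call its cost, is
\begin{equation}\label{eq:cost}
\|\bQ_j\|_F^2+\big\|(\bI-\bQ_j)\bPhi_j\bJ_{j-1}^{-1/2}\big\|_F^2 .
\end{equation}

For the first group, we use a subset selection theorem~\cite{dehoog,avron}. If $\bPhi^\top\bPhi=\bI_P$ and $P\leq n\leq N$, then some $n$ rows have an invertible Gram matrix whose inverse has trace at most $P(N-P+1)/(n-P+1)$. With $n=2P$, this gives a first group of cost $2P$ with $\tr\bJ_1^{-1}\leq N$.

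\emph{Step 2: Any group can retain half of its information.} For any group, we can choose $\bQ_j$ so that
\begin{equation}\label{eq:half}
\|\bQ_j\|_F^2\leq2P,\qquad\|\bI-\bQ_j\|^2\leq2,\qquad\bPhi_j^\top\bPi_j\bPhi_j\succeq\tfrac12\bPhi_j^\top\bPhi_j .
\end{equation}
If the group has fewer than $2P$ nodes, take $\bQ_j=\bI$. Otherwise, let $\bPhi_a$ be its first $P$ rows and $\bPhi_b$ the others, and take
\[
\bQ_j=\begin{bmatrix}\bI_P&\bd{W}\\\bd{0}&\bd{0}\end{bmatrix},\qquad\bd{W}\bd{W}^\top=\bI_P .
\]
This matrix is idempotent and triangular, and it satisfies the first two bounds. Also, $\bPhi_j^\top\bPi_j\bPhi_j$ is half the Gram matrix of $\bPhi_a+\bd{W}\bPhi_b$.

If $\bPhi_b$ has rank $P$, write $\bPhi_b=\bd{U}\bd{R}$ with $\bd{U}^\top\bd{U}=\bI_P$. Take a polar decomposition $\bPhi_a\bd{R}^{-1}=\bd{O}\bd{Y}$, with $\bd{O}$ orthogonal and $\bd{Y}\succeq0$, and set $\bd{W}=\bd{O}\bd{U}^\top$. The Gram matrix in question is then
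\[
\bd{R}^\top(\bI+\bd{Y})^2\bd{R}\succeq\bd{R}^\top(\bI+\bd{Y}^2)\bd{R}=\bPhi_j^\top\bPhi_j .
\]
The rank-deficient case follows by perturbing $\bPhi_b$, since the admissible matrices $\bd{W}$ form a compact set.

\emph{Step 3: Completing a cascade.} Suppose that the current information matrix satisfies $\tr\bJ^{-1}\leq2^mP$ for an integer $m\geq0$. We show that the unused nodes can be grouped at total cost at most $(11m+6)P$. The argument combines determinant doubling, as used in~\cite{abbasi}, with the repeated halving and leave-one-out argument of~\cite{cohen}.

While some unused node has $\bphi_k^\top\bJ^{-1}\bphi_k>1$, make it a singleton group with $\bQ=1$. This costs one and at least doubles $\det\bJ$. Initially $\det\bJ\geq(P/\tr\bJ^{-1})^P\geq2^{-mP}$, and $\det\bJ\leq1$ always. So there are at most $mP$ such groups. Let $\bJ$ now denote the resulting matrix.

Give each remaining node an independent random level $l_k$, equal to $0$ with probability $2^{-m}$ and to $j$ with probability $2^{j-1-m}$ for $1\leq j\leq m$. Use the nonempty levels as groups, in increasing order, with the matrices of Step~2. Let $\bd{Y}_j=\bJ+\sum_{l_k<j}\bphi_k\bphi_k^\top$. The information available before level $j$ is at least $\bd{Y}_j/2$. By~\eqref{eq:cost} and~\eqref{eq:half}, this level costs at most $2P+4Z_j$, where
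\[
Z_j=\sum_{l_k=j}\bphi_k^\top\bd{Y}_j^{-1}\bphi_k .
\]
We have $\expec Z_0\leq2^{-m}\tr\bJ^{-1}\leq P$. For $j\geq1$, let $\bd{Y}_{j,k}$ be $\bd{Y}_j$ with the term of node $k$ removed if it is present. The quantity $h_k=\bphi_k^\top\bd{Y}_{j,k}^{-1}\bphi_k$ is at most one and is independent of $l_k$. The events $l_k=j$ and $l_k<j$ have equal probability. Hence, by the Sherman--Morrison formula,
\[
\expec Z_j=\expec\sum_{l_k<j}h_k\leq2\,\expec\sum_{l_k<j}\frac{h_k}{1+h_k}
=2\,\expec\sum_{l_k<j}\bphi_k^\top\bd{Y}_j^{-1}\bphi_k\leq2P .
\]
Some assignment of levels therefore gives a total cost of at most $mP+6P+10mP$.

Applying this directly after the first group, with $m=\lceil\log_2(N/P)\rceil$, proves the first bound of the theorem.

\emph{Step 4: Averaging nearly parallel features.} The second bound follows from the first if $P>\ln N$, and from Theorem~\ref{th:free} if $P=1$. Let $2\leq P\leq\ln N$ and $\lambda_*=(288P)^{-P}$. Start from the first group. As long as $\lambda\triangleq\lambda_{\min}(\bJ)<\lambda_*$, we shall add a group with $\bQ_j=\bu\bu^\top$ and $\|\bu\|=1$ such that
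\begin{equation}\label{eq:cluster}
\|(\bI-\bQ_j)\bPhi_j\|_F^2\leq\lambda,\qquad\det\bJ_{\rm new}\geq\lambda^{-1/P}\det\bJ .
\end{equation}
Such a group has $\rho(|\bQ_j|)=1$ and costs at most two.

We first count these groups. For $0<x<1$, at most $2P^2$ of them can be added while $\lambda\in[x^2,x)$. Indeed, $\det\bJ\geq x^{2P}$ before the first one, each multiplies the determinant by at least $x^{-1/P}$, and $\det\bJ\leq1$. Apply this with $x=\lambda_*,\lambda_*^2,\lambda_*^4,\dots$. Since $\lambda\geq1/N$ throughout, there are at most $2P^2\log_2\ln N$ groups in all. Their values of $\lambda$ sum to at most $4P^2\lambda_*$.

We now construct the next group, given that the earlier ones satisfy~\eqref{eq:cluster}. Let $\bd{v}$ be a unit eigenvector of $\bJ$ for $\lambda$. Put $t_k=\bphi_k^\top\bd{v}$ and call $t_k^2$ the mass of node $k$. The total mass is one. All matrices $\bQ_j$ chosen so far are orthogonal projectors, so the used nodes have mass
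\[
\bd{v}^\top\bJ\bd{v}+\sum_j\|(\bI-\bQ_j)\bPhi_j\bd{v}\|^2\leq(1+4P^2)\lambda_*\leq\tfrac14 .
\]
The nodes with $\|\bphi_k\|^2>4Pt_k^2$ have mass at most $1/4$, because $\sum_k\|\bphi_k\|^2=P$. The other unused nodes with $t_k\neq0$ thus have mass at least $1/2$. For these nodes, the points $\bphi_k/t_k$ have norm at most $2\sqrt P$ and lie in the hyperplane $\by^\top\bd{v}=1$.

Set $b=\lambda^{1-1/P}$ and $\varrho^2=\lambda^{1/P}/2$. By the usual volume bound, these points can be covered by at most $(6\sqrt P/\varrho)^{P-1}$ balls of radius $\varrho$. One ball, with center $\by$, carries mass at least
\[
\tfrac12(72P)^{-(P-1)/2}\sqrt b\ \geq\ b,
\]
where we used $b\leq(288P)^{-(P-1)}$. From this ball, take a single node of mass at least $b$ if there is one. Otherwise, take a set of nodes with total mass in $[b,2b]$. Let $\bd{t}$ list the values $t_k$ in this group, and put $\bu=\bd{t}/\|\bd{t}\|$.

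For a singleton, $\bI-\bQ_j=0$. In the other case,
\[
\|(\bI-\bQ_j)\bPhi_j\|_F^2\leq\|\bPhi_j-\bd{t}\by^\top\|_F^2\leq2b\varrho^2=\lambda .
\]
In both cases, $\bJ$ increases by $\bd{g}\bd{g}^\top$, where $\bd{g}=\bPhi_j^\top\bu$ satisfies $(\bd{g}^\top\bd{v})^2=\|\bd{t}\|^2\geq b$. The determinant is multiplied by $1+\bd{g}^\top\bJ^{-1}\bd{g}\geq b/\lambda=\lambda^{-1/P}$. This proves~\eqref{eq:cluster}.

When the process stops, $\tr\bJ^{-1}\leq P/\lambda_*$. Step~3 with $m=\lceil P\log_2(288P)\rceil$ then gives
\[
\kappa(\bPhi)\leq8+4P\log_2\ln N+11m\leq KP\ln\ln N,
\]
since $P\leq\ln N$ and $N\geq16$.

\section{Proof of Theorem~\ref{th:log}}\label{apd:log}

By Lemma~\ref{lem:var}(i), it suffices to bound $D$ from below. Let $\bT=\bT_4$, with entries $t_{k\ell}$ and rows $\bd{t}_k^\top$. Then $\bphi_k=\sum_\ell t_{k\ell}\bphi_\ell$ and $D\geq\frac34\sum_k\|\bd{t}_k\|^2$. The off-diagonal entries of $\bT$ are those of $\bG_4$ multiplied by $1+4\nu\leq5$. Hence~\eqref{eq:dom} gives
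\begin{equation}\label{eq:later}
\sum_{\ell\neq k:\ \eta_\ell\geq\eta_k}|t_{k\ell}|\leq10 .
\end{equation}

(i) Number the nodes so that $\eta_1\leq\dots\leq\eta_N$. Splitting the sum at $\ell=k$, we find
\[
1=\sum_\ell t_{k\ell}\,\bphi_k^\top\bphi_\ell\leq\|\bd{t}_k\|\sqrt{1+(k-1)\gamma^2}+10\gamma .
\]
The claim follows because $\sum_{k=1}^N(1+(k-1)\gamma^2)^{-1}\geq\gamma^{-2}\ln(1+N\gamma^2)$.

(ii) Since $D\geq P$, we may assume that $P$ exceeds a large absolute constant. Put
\[
\epsilon=1/100,\qquad N'=\min\{N,\lfloor e^{\epsilon^2P/64}\rfloor\},\qquad q=\lfloor\epsilon^2P/32\rfloor .
\]
Then $N'\geq P$, $q\geq\epsilon^2P/64\geq\ln N'$, and $\ln(eN'/P)\geq c\min\{\ln(eN/P),P\}$. We claim that there are $N'$ unit vectors spanning $\R^P$ with the following properties.
\begin{itemize}
\item[(a)] Their pairwise inner products are at most $\epsilon$ in magnitude.
\item[(b)] For every subset of $n\geq P$ vectors, the $q$ largest eigenvalues of $\sum\bphi_k\bphi_k^\top$ sum to at most $\epsilon^2n$.
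\end{itemize}

To see this, normalize the rows of an $N'\times P$ standard Gaussian matrix, which has full rank almost surely. A given pair violates (a) with probability at most $2e^{-\epsilon^2P/2}$~\cite{ball}. By the Chernoff bound, a given Gaussian row has squared norm below $P/2$ with probability at most $e^{-P/16}$. For a fixed set of $n\geq P$ Gaussian rows, the Euclidean norm of the $q$ largest singular values is a $1$-Lipschitz function of the entries. Its mean is at most $\sqrt q(\sqrt n+\sqrt P)\leq2\sqrt{qn}$, and it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$~\cite{davidson}. It therefore exceeds $4\sqrt{qn}$ with probability at most $e^{-2qn}\leq(N')^{-2n}$. There are at most $(N')^n$ such sets, so all the failure probabilities sum to less than one. Outside these events, the sum in (b) is at most $32qn/P\leq\epsilon^2n$.

Assign these vectors to $N'$ nodes, and the zero feature to all other nodes. The latter do not contribute to any sum below. Given a robust $\bC$, number the former so that $\eta_1\leq\dots\leq\eta_{N'}$. Fix $n=2^jP\leq N'$ with $j\geq1$. Let $\bd{V}$ project onto $q$ leading eigenvectors of $\bd{\Sigma}=\sum_{k\leq n}\bphi_k\bphi_k^\top$. By (b), $\sum_{k\leq n}\|\bd{V}\bphi_k\|^2\leq\epsilon^2n$. Hence at least $n/4$ indices $k\in(n/2,n]$ have $\|\bd{V}\bphi_k\|\leq2\epsilon$.

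For such an index, let $\by=(\bI-\bd{V})\bphi_k$. Then $\by^\top\bd{\Sigma}\by\leq\epsilon^2n/q$ by (b), and $|\by^\top\bphi_\ell|\leq3\epsilon$ for $\ell>n$ by (a). Using~\eqref{eq:later}, we obtain
\[
1-4\epsilon^2\leq\by^\top\bphi_k=\sum_\ell t_{k\ell}\,\by^\top\bphi_\ell\leq\epsilon\sqrt{n/q}\,\|\bd{t}_k\|+30\epsilon .
\]
Thus $\|\bd{t}_k\|^2\geq q/(4\epsilon^2n)$. The rows in $(n/2,n]$ contribute at least $q/(16\epsilon^2)\geq P/1024$ to $\|\bT\|_F^2$. There are $\lfloor\log_2(N'/P)\rfloor$ disjoint ranges of this form. Together with $D\geq P$, this gives $D\geq cP\ln(eN'/P)$.

\section{Proof of Theorem~\ref{th:loglog}}\label{apd:loglog}

We prove that $D\geq c\ln\ln N$. Since $D\geq1$, we may assume that $N$ is large. In this proof, $\bphi_k^\top$ denotes $[1,\bd{p}_k^\top]$, and $\bPhi_0$ is the $N\times4$ matrix with these rows. We have $\|\bphi_k\|\leq2$ and $\bG_\omega\bPhi_0=\bPhi_0$. In particular,
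\begin{equation}\label{eq:mass}
\text{every row of $|\bG_\omega|$ sums to at least one.}
\end{equation}
Write $\bG=\bG_4$ and $\bar{\bG}=\bar{\bG}_4$, and let $e_k$ be the squared norm of row $k$ of $\bG$. The step-size condition gives $\nu\leq1/N$, so $\sum_ke_k\leq12D$ by Lemma~\ref{lem:res}. Number the nodes so that $\eta_1\leq\dots\leq\eta_N$.

We need one geometric fact. For every $\bu\in\R^4$ and $N^{-1/3}\leq\delta\leq1/4$,
\begin{equation}\label{eq:tube}
\#\{k:\dist(\bphi_k,\R\bu)\leq2\delta\}\leq KN\delta^3 .
\end{equation}
Indeed, a point of $\R\bu$ within $2\delta$ of $\bphi_k$ has the form $a[1,\bd{p}^\top]^\top$, where $|a-1|\leq2\delta$ and $\bd{p}$ depends only on $\bu$. Then $a\|\bd{p}_k-\bd{p}\|\leq2\delta(1+\sqrt3)$ and $a\geq1/2$. So $\bd{p}_k$ lies in a fixed ball of radius $12\delta$, which contains at most $(24\delta m+1)^3$ grid points.

Let $B=2^{37}$, and let $N_0$ be the largest power of $B$ not exceeding $N$. For an integer $j\geq1$ with $B^{10j+1}\leq N_0$, define
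\[
n_1=N_0B^{-10j},\qquad n_2=N_0B^{-j},\qquad\mathcal{W}_j=\{k:n_1/2<k\leq n_2/B\}.
\]
We shall prove the implication
\begin{equation}\label{eq:claim}
\sum_{k\in\mathcal{W}_j}e_k\leq\frac1{8B}\quad\Longrightarrow\quad D^3\geq c\,2^j .
\end{equation}
This suffices. Let $j$ range over the admissible powers of ten that exceed $\sqrt{\ln N}$. There are at least $c\ln\ln N$ of them, and their sets $\mathcal{W}_j$ are disjoint. If the hypothesis of~\eqref{eq:claim} fails for all of them, then $12D\geq c\ln\ln N/(8B)$. Otherwise $D^3\geq c\,2^{\sqrt{\ln N}}$, which is stronger. We now fix $j$ and assume the hypothesis of~\eqref{eq:claim}.

\emph{Step 1: The weights $\eta_k$ grow slowly.} Let $n\in\{n_1,Bn_1,\dots,n_2/B\}$. Some $k\in(n/2,n]$ has $e_k\leq1/(4Bn)$. By the Cauchy--Schwarz inequality, $\sum_{\ell\leq Bn}|[\bG]_{k\ell}|\leq1/2$. By~\eqref{eq:mass}, the rest of this row has absolute sum at least $1/2$. Then~\eqref{eq:dom} gives $\eta_{Bn}/2\leq2\eta_k\leq2\eta_n$. Iterating $9j$ times, and scaling $\bet$ so that $\eta_{n_1}=1$, we obtain
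\begin{equation}\label{eq:flat}
\eta_{n_2}\leq\Lambda\triangleq2^{18j}.
\end{equation}

\emph{Step 2: Removing the first nodes.} Let $\bPhi'$ be $\bPhi_0$ with its first $n_1$ rows set to zero. Its $k$-th row has norm at most $2\eta_k$. Put $\bd{F}=\bG\bPhi'$, with rows $\bd{f}_k^\top$. Then
\begin{equation}\label{eq:F}
\|\bd{f}_k\|\leq4\eta_k,\qquad\|\bPhi_0-\bd{F}\|_F^2=\|\bG(\bPhi_0-\bPhi')\|_F^2\leq48Dn_1 .
\end{equation}
Since $\bL\bd{F}=4(\bPhi'-\bd{F})$, row $k$ of $\bL\bd{F}$ has norm at most $24\eta_k$. For $\omega\geq4$, row $k$ of $\bG_\omega\bd{F}-\bd{F}=-\omega^{-1}\bG_\omega\bL\bd{F}$ therefore has norm at most $48\eta_k/\omega$.

\emph{Step 3: A second-moment estimate.} As in the classical theory of positive operators~\cite{korovkin}, we expand a square to show that $\bG_\omega$ acts locally. Let $g_{k\ell}$ be the entries of $\bG_\omega$. Put $\bu_k=\bd{f}_k/\eta_k$ and $q_k=\|\bd{f}_k\|^2/\eta_k$, so that $\|\bu_k\|\leq4$ and $0\leq q_k\leq16\eta_k$. Define
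\[
y_k=\sum_\ell\frac{|g_{k\ell}|}{\eta_\ell}\big\|\sgn(g_{k\ell})\bd{f}_\ell-\eta_\ell\bu_k\big\|^2 .
\]
By Step~2 and~\eqref{eq:dom},
\begin{align*}
y_k&=\sum_\ell|g_{k\ell}|q_\ell-2\bu_k^\top\sum_\ell g_{k\ell}\bd{f}_\ell+\|\bu_k\|^2\sum_\ell|g_{k\ell}|\eta_\ell\\
&\leq[\bar{\bG}_\omega\bd{q}]_k-2q_k+\frac{384\eta_k}\omega+\Big(1+\frac4\omega\Big)q_k
\leq[\bar{\bG}_\omega\bd{q}-\bd{q}]_k+\frac{448\eta_k}\omega .
\end{align*}
The resolvent identity reads $\bar{\bG}(\bar{\bG}_\omega-\bI)=\frac4\omega(\bar{\bG}-\bI)\bar{\bG}_\omega$. As $\bar{\bG}$, $\bar{\bG}_\omega$ and $\bd{q}$ are nonnegative, it follows that
\begin{equation}\label{eq:qv}
\bar{\bG}\by\leq\frac4\omega\bar{\bG}\bar{\bG}_\omega\bd{q}+\frac{448}\omega\bar{\bG}\bet\leq\frac{256+896}\omega\bet=\frac{1152}\omega\bet .
\end{equation}

\emph{Step 4: Many rows of $\bG_\omega$ are concentrated.} Choose $\delta=B^{-2j}$ and $\omega=(272\Lambda/\delta)^2$. Then $4\leq\omega\leq B^{6j}\leq N$. Also $n_1=N_0\delta^5\geq1$, so $N^{-1/3}\leq\delta\leq1/4$. Let
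\[
b_k=\sum_\ell|g_{k\ell}|\dist(\bd{f}_\ell,\R\bd{f}_k)\leq\sqrt{2\eta_ky_k},
\]
where the bound follows from the Cauchy--Schwarz inequality and~\eqref{eq:dom}. Pick $k_0\leq n_2$ with $e_{k_0}\leq12D/n_2$. By~\eqref{eq:flat}, $\eta_{k_0}\leq\Lambda$. Using~\eqref{eq:qv}, we get
\[
\sum_k|[\bG]_{k_0k}|\,b_k\leq\sqrt{2[\bar{\bG}\bet]_{k_0}[\bar{\bG}\by]_{k_0}}\leq\frac{68\Lambda}{\sqrt\omega}=\frac\delta4 .
\]
Call $k$ good if $b_k\leq\delta/2$. By Markov's inequality and~\eqref{eq:mass}, the good nodes carry weight at least $1/2$ in row $k_0$ of $|\bG|$. Their number is therefore at least $1/(4e_{k_0})\geq n_2/(48D)$.

For a good $k$, the same argument shows that the set $\mathcal{T}_k=\{\ell:\dist(\bd{f}_\ell,\R\bd{f}_k)\leq\delta\}$ carries weight at least $1/2$ in row $k$ of $|\bG_\omega|$. So $\sum_\ell g_{k\ell}^2\geq1/(4\,\#\mathcal{T}_k)$. Each $\ell\in\mathcal{T}_k$ satisfies $\dist(\bphi_\ell,\R\bd{f}_k)\leq2\delta$ or $\|\bphi_\ell-\bd{f}_\ell\|>\delta$. By~\eqref{eq:tube}, \eqref{eq:F} and $N<BN_0$,
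\[
\#\mathcal{T}_k\leq KN\delta^3+48Dn_1/\delta^2\leq KDN_0\delta^3 .
\]
Summing over the good rows and using Lemma~\ref{lem:res}, we obtain
\[
3\omega D\geq\|\bG_\omega\|_F^2\geq\frac{c\,n_2}{D^2N_0\delta^3}.
\]
Hence $D^3\geq cB^{-j}/(\delta\Lambda^2)=cB^j2^{-36j}=c\,2^j$. This proves~\eqref{eq:claim}, and Lemma~\ref{lem:var}(i) gives the theorem.

\begin{thebibliography}{99}

\bibitem{cattivelli}
F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, pp. 1035--1048, 2010.

\bibitem{sayed}
A.~H. Sayed, ``Adaptive networks,'' \emph{Proc. IEEE}, vol. 102, no.~4, pp. 460--497, 2014.

\bibitem{survey}
R.~Nassif, S.~Vlaski, C.~Richard, J.~Chen, and A.~H. Sayed, ``Multitask learning over graphs: An approach for distributed, streaming machine learning,'' \emph{IEEE Signal Process. Mag.}, vol.~37, no.~3, 2020. arXiv:2001.02112.

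\bibitem{barbarossa}
S.~Barbarossa, G.~Scutari, and T.~Battisti, ``Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints,'' in \emph{Proc. IEEE ICASSP}, 2009.

\bibitem{part1}
R.~Nassif, S.~Vlaski, and A.~H. Sayed, ``Adaptation and learning over networks under subspace constraints---Part I: Stability analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1905.08750.

\bibitem{part2}
R.~Nassif, S.~Vlaski, and A.~H. Sayed, ``Adaptation and learning over networks under subspace constraints---Part II: Performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1906.12250.

\bibitem{wadehra}
S.~Wadehra, R.~Nassif, and S.~Vlaski, ``Exact subspace diffusion for decentralized multitask learning,'' arXiv:2304.07358, 2023.

\bibitem{hua}
F.~Hua, R.~Nassif, C.~Richard, H.~Wang, and A.~H. Sayed, ``Diffusion LMS with communication delays: Stability and performance analysis,'' \emph{IEEE Signal Process. Lett.}, vol.~27, pp. 730--734, 2020. arXiv:2004.08881.

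\bibitem{doost}
M.~Doostmohammadian, U.~A. Khan, M.~Pirani, and T.~Charalambous, ``Consensus-based distributed estimation in the presence of heterogeneous, time-invariant delays,'' arXiv:2104.00394, 2021.

\bibitem{barkai}
G.~Barkai and I.-C. Mor\u{a}rescu, ``How network perturbations distort agreement trajectories in LTI multi-agent systems,'' arXiv:2607.18913, 2026.

\bibitem{async}
R.~Nassif, C.~Richard, A.~Ferrari, and A.~H. Sayed, ``Multitask diffusion adaptation over asynchronous networks,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~11, pp. 2835--2850, 2016.

\bibitem{chazan}
D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, no.~2, pp. 199--222, 1969.

\bibitem{hofbauer}
J.~Hofbauer and J.~W.-H. So, ``Diagonal dominance and harmless off-diagonal delays,'' \emph{Proc. Amer. Math. Soc.}, vol. 128, no.~9, pp. 2675--2682, 2000.

\bibitem{calderbank}
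A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel, ``$\mathbb{Z}_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets,'' \emph{Proc. London Math. Soc.}, vol.~75, no.~2, pp. 436--480, 1997.

\bibitem{dehoog}
F.~R. de~Hoog and R.~M.~M. Mattheij, ``Subset selection for matrices,'' \emph{Linear Algebra Appl.}, vol. 422, pp. 349--359, 2007.

\bibitem{avron}
H.~Avron and C.~Boutsidis, ``Faster subset selection for matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, no.~4, pp. 1464--1499, 2013.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.

\bibitem{cohen}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. Innovations Theor. Comput. Sci.}, 2015.

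\bibitem{ball}
K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997, pp. 1--58.

\bibitem{davidson}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001, pp. 317--366.

\bibitem{korovkin}
P.~P. Korovkin, \emph{Linear Operators and Approximation Theory}. Delhi: Hindustan Publishing, 1960.

\end{thebibliography}

\end{document}
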